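# Conditional hardness of approximation, linear in the number of stacks, for the metric double traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double TSP with multiple stacks asks for a pickup circuit and a delivery circuit that are compatible with $s$ last-in-first-out stacks. For symmetric metric costs, an algorithm that treats the vehicle as a single stack has approximation ratio $3s/2$. We show that a ratio linear in $s$ is unavoidable, unless NP has randomized quasi-polynomial algorithms. Under this assumption, for every fixed $s\ge5$ and $\varepsilon>0$, no polynomial-time algorithm has ratio $s/4-\varepsilon$. This holds for tight and for infinite capacities, and even if the algorithm may use any fixed number of extra stacks. The same conditional bound applies to the gap of every relaxation solvable in polynomial time.

*Keywords:* Traveling salesman problem; Multiple stacks; Hardness of approximation; Random lifts

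---

This paper concerns the approximability of the *double TSP with multiple stacks*. A vehicle collects $n$ items along a Hamiltonian circuit of one city, and then hands them out along a Hamiltonian circuit of a second city. Its load is kept in $s$ stacks of capacity $q$, which work last-in-first-out and are never rearranged. The sum of the lengths of the two circuits is to be minimized. We call an instance *metric* if both cost functions are symmetric and satisfy the triangle inequality.

The problem is due to Petersen and Madsen [1], and it resists exact methods far more than the TSP does. The branch-and-cut algorithm of Barbato, Grappe, Lacroix and Wolfler Calvo [2] solves the two-stack benchmark instances with 16 items, but only some of those with 18. These authors observe that, for symmetric costs, their linear relaxation is no stronger than two independent TSPs. They therefore add inequalities that tie the circuits together. One may ask how much of the interaction between the circuits any efficient method can capture.

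Toulouse [3] left the approximability of the metric case as an open question. Alfandari and Toulouse [4] obtained the ratio $3s/2$ by applying Christofides' algorithm to the sum of the two metrics, so that delivery is simply pickup reversed. They asked for algorithms designed for more than two stacks that would improve on such reductions to the TSP. To our knowledge, the only lower bound so far is inherited from the metric TSP and does not grow with $s$. In particular, a ratio independent of $s$ had not been excluded.

We determine the order of growth of the best ratio, assuming that NP has no randomized quasi-polynomial algorithms. For every fixed $s$, this ratio lies between $s/4$ and $3s/2$. In the worst case, ignoring the stacks is thus optimal up to a factor of six.

A solution is a union of $s$ order-preserving matchings between the pickup order and the reversed delivery order. Such unions have been studied as monotone graphs and queue layouts [5,6]. We encode a formula in a bipartite graph whose edges have $s$ colors. A satisfying assignment selects a monotone subgraph with about $s/2$ edges per vertex. Without one, a subgraph of comparable size has at most about two useful edges per vertex. The colors use rapidly increasing parameters, in the spirit of [7]. Costs are then obtained from a random network with few short cycles, a technique familiar from [8].

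Section 1 contains the definitions and Section 2 states the main result. Section 3 presents two tools, whose proofs are in the Appendix. We build the colored graph in Section 4 and turn it into an instance of the double TSP in Section 5.

## 1. Definitions

An instance has a depot, $n$ items, and costs $c^P$ and $c^D$ for pickup and delivery. As in [2], two Hamiltonian circuits are *$s,q$-consistent* if the items can be split into $s$ classes of size at most $q$, each visited in opposite orders by the two circuits. The least total cost of such a pair is $\mathrm{OPT}_{s,q}$. The capacity is *tight* if $q=\lceil n/s\rceil$.

Throughout, $\varphi$ is a 3SAT formula of sufficiently large size $|\varphi|$. The symbol $o(\cdot)$ refers to $|\varphi|\to\infty$, and *quasi-polynomial* means $2^{(\log|\varphi|)^{O(1)}}$. Logarithms are binary.

We write $[m]=\{0,\dots,m-1\}$ and order products lexicographically. A *box* is a set $V=[n_1]\times\dots\times[n_r]$. A *shear* of $V$ is a map $f:V\to\mathbb Z^r$ of the form
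$$f(x)_i=x_i+d_i(x_1,\dots,x_{i-1}),\qquad |d_i|\le n_i .$$
Shears are strictly increasing.

Unless stated otherwise, graphs are bipartite with sides $P$ and $D$, and may have parallel edges. The number of vertices of $G$ is $|G|$. A *lift* of $G$ with an ordered *fiber* $Z$ is given by a permutation $g_e$ of $Z$ for each edge $e=uv$, where $u$ is on side $P$. Its vertices are the pairs $(u,z)$, and its edges join $(u,z)$ to $(v,g_e(z))$. The lift is *$\eta$-monotone* if each $g_e$ is increasing on a set of at least $(1-\eta)|Z|$ points.

A *pattern* in $G$ is a graph $U$ with a homomorphism to $G$ under which distinct edges at a common vertex have distinct images. Vertices and edges of $U$ inherit the coordinates and colors of their images. A *random vertex* of $U$ is a uniform end of a uniform edge.

Given an integer $h\ge2$, a graph is *rich* if every set $X$ of vertices meets at least $(1+2/h)|X|$ edges. Components of rich graphs are rich, and so are unions of rich subgraphs. Hence every graph has a largest rich subgraph, possibly empty.

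Entropy is denoted by $H$. If $Z$ ranges over a set of size $N$, its *deficiency* given $Y$ is $\Delta(Z\mid Y)=\log N-H(Z\mid Y)$. If $B(Y)$ is always a set of at most $N/\rho$ values, where $\rho>1$, then conditioning on whether $Z\in B(Y)$ gives
$$\Pr[Z\in B(Y)]\le\frac{\Delta(Z\mid Y)+1}{\log\rho}. \tag{1}$$
We also use that the most likely value of $Z$ given $Y$ is wrong with probability at most $H(Z\mid Y)$.

## 2. Approximability of the metric problem

We first recall the upper bound.

**Proposition 2.1** ([4]). *On metric instances with $q\ge\lceil n/s\rceil$, a solution of cost at most $\frac{3s}{2}\mathrm{OPT}_{s,q}$ can be found in polynomial time.*

Our main result is the following reduction, proved in Section 5.

**Theorem 2.2.** *Fix integers $S\ge s\ge1$ and $\varepsilon>0$. A randomized quasi-polynomial algorithm maps $\varphi$ to a metric instance with $n$ items such that:*

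1. *if $\varphi$ is satisfiable, then $\mathrm{OPT}_{s,\lceil n/s\rceil}\le(2/s+\varepsilon)n$;*
2. *if $\varphi$ is unsatisfiable, then $\mathrm{OPT}_{S,\infty}\ge(1/2-\varepsilon)n$ with probability $1-o(1)$.*

**Corollary 2.3.** *Assume that NP has no bounded-error randomized quasi-polynomial algorithms. Fix $S\ge s\ge5$ and $1\le\rho<s/4$, and let the capacity $q$ be either tight or infinite. Then no polynomial-time algorithm does any of the following on all metric instances:*

1. *find an $s,q$-consistent pair of cost at most $\rho\,\mathrm{OPT}_{s,q}$;*
2. *find an $S,\infty$-consistent pair of cost at most $\rho\,\mathrm{OPT}_{s,q}$;*
3. *compute a number between $\mathrm{OPT}_{s,q}/\rho$ and $\mathrm{OPT}_{s,q}$.*

**Proof.** Choose $\varepsilon$ with $\rho(2/s+\varepsilon)<1/2-\varepsilon$. Since $\mathrm{OPT}_{S,\infty}\le\mathrm{OPT}_{s,q}\le\mathrm{OPT}_{s,\lceil n/s\rceil}$, any such algorithm separates the two cases of Theorem 2.2. □

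Under the same assumption, no constant ratio is possible when $s$ is part of the input. Moreover, the third item covers every strengthening of the linear relaxation of [2] that remains solvable in polynomial time. Its worst-case gap on metric instances is at least $s/4$.

## 3. Order-preserving games and lifts

The first tool is a projection game whose questions are related by shears, and whose alphabet and degree are very small. We derive it from standard PCP ingredients. The use of routing follows [9,10], and the order-preserving degree reduction follows [11].

**Proposition 3.1.** *There is an integer $\kappa=(\log\log\log|\varphi|)^{O(1)}$, tending to infinity, with the following property. Given $\varphi$ and $1\le m\le\log|\varphi|$, one can compute in quasi-polynomial time*

- *a box $V$ and a list of $(\kappa+1)^m$ shears $f_\sigma$ of $V$,*
- *an alphabet $\Sigma$ with $\log|\Sigma|\le m\kappa^4$,*
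- *a map $\psi_{x,\sigma}:\Sigma\to\Sigma$ for each pair $(x,\sigma)$ with $f_\sigma(x)\in V$.*

*Each $f_\sigma$ sends at least $(1-2/\kappa)|V|$ points into $V$. Say that labelings $\alpha,\alpha':V\to\Sigma$ satisfy $(x,\sigma)$ if $f_\sigma(x)\in V$ and $\psi_{x,\sigma}(\alpha(x))=\alpha'(f_\sigma(x))$. Then:*

1. *if $\varphi$ is satisfiable, some $\alpha=\alpha'$ satisfies all pairs with $f_\sigma(x)\in V$;*
2. *otherwise, any $\alpha,\alpha'$ satisfy at most a fraction $2^{-m/\kappa^7}$ of all pairs.*

The second tool is a nearly monotone lift in which every rich pattern is spread over the fibers. Iterated random lifts go back to [12]. Dense subsets of towers of unrestricted random lifts are analyzed in [13] through their projections to earlier levels. Here the permutations must also preserve an order.

**Proposition 3.2.** *Fix $h\ge2$. Let $\ell$ be a sufficiently large integer, let $\ell^{21}\le\lambda\le2^\ell$, and let $G$ have maximum degree at most $2^\ell$. There are integers $N$ and $N'$, with $N$ depending only on $\ell$ and $\lambda$, such that*
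$$\lambda\le\log N\le2\lambda,\qquad \log N'=O\big(\ell^7+\ell(\log\log|G|)^2\big).$$
*One can sample, in time polynomial in its size, a $(1/\ell)$-monotone lift of $G$ with fiber $[N']\times[N]$ that has the following properties with probability at least $1-2^{-\ell}$:*

1. *its girth exceeds $\ell$;*
2. *for every nonempty rich pattern in the lift, the image $(v,w,z)$ of a random vertex satisfies $\Delta(z\mid v,w)\le(\log N)/\ell$.*

We call this an *$(\ell,\lambda)$-lift*, and call $z$ its *main coordinate*.

## 4. A graph with $s$ colors

Fix $s$ and $h$. Put $\ell_1=\kappa^9$, $\ell_{j+1}=\ell_j^{22}$ and $m_j=\ell_j^{21}$. For $j\le s+1$, these numbers are $(\log\log\log|\varphi|)^{O(1)}$. *Game $j$* is given by Proposition 3.1 with $m=m_j$. Its box is $V_j$ and its alphabet is $\Sigma_j$. Put also $\lambda_*=\log\log|\varphi|$ and $\ell_*=\lfloor\lambda_*^{1/21}\rfloor$, so that $\ell_*\ge\ell_{s+1}$.

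The graph $G_0$ has one vertex on each side and no edge. For $j=1,\dots,s$, we obtain $G_j$ from $G_{j-1}$ in four steps.

1. Take an $(\ell_*,\lambda_*)$-lift. Its main coordinate is the *pointer* $t_j\in[k]$. The number $k$ does not depend on $j$, and $\log|\varphi|\le k\le\log^2|\varphi|$.
2. Take an $(\ell_j,\,m_j\log(\kappa+1))$-lift of the result. Its main coordinate is the *seed* $\sigma_j\in[N_j]$. Index the shears of game $j$ by $[N_j]$, repeating their list cyclically. If $\varphi$ is unsatisfiable, at most a fraction $\gamma_j=2\cdot2^{-m_j/\kappa^7}$ of the pairs can now be satisfied.
3. Take one copy of the result for each $y_j\in V_j^k$ and each $a_j\in\Sigma_j^k$.
4. Add the edges of *color $j$*. Consider a vertex on side $P$ and put $x=y_j[t_j]$. If $f_{\sigma_j}(x)\in V_j$, join it to the vertex on side $D$ obtained by the replacements
$$y_j[t_j]\leftarrow f_{\sigma_j}(x),\qquad a_j[t_j]\leftarrow\psi_{x,\sigma_j}(a_j[t_j]).$$

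Edges keep their colors in later lifts and copies. A vertex has at most one edge of color $j$ if it is on side $P$, and at most $|\Sigma_j|$ if it is on side $D$. Hence $G_j$ has maximum degree at most $2^{\ell_{j+1}}$, as the next lifts require.

Finally, let $G$ be a $(\lfloor k^{1/21}\rfloor,k^{1.01})$-lift of $G_s$, with main coordinate $z\in[N]$. This graph has quasi-polynomial size.

A vertex of $G$ has a side $\xi$, a *location* $y=(y_1,\dots,y_s)\in Y$, a *label* $a=(a_1,\dots,a_s)\in A$, and the coordinate $z$. Let $Q$ be the number of joint values of all its other coordinates, which include the pointers and seeds. These other coordinates, together with $y$, form its *position* $\pi\in\Pi$. Set $n_0=|\Pi|N=|Y|QN$. Our choices give
$$\log Q=O(k^{1/3}),\qquad \log|A|\le k^{1+o(1)},\qquad k^{1.01}\le\log N\le2k^{1.01}. \tag{2}$$

Whether a vertex on side $P$ has an edge of color $j$ depends only on its position. If it does, the $|A|N$ edges of color $j$ whose $P$-ends have this position form a *bundle*. Each color has $(1-o(1))|\Pi|$ bundles.

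**Proposition 4.1.** *If $\varphi$ is satisfiable, one can choose a label $a(\pi)$ for each position as follows. Call a vertex selected if it carries the label chosen for its position, and order the $n_0$ selected vertices of each side by $(\pi,z)$. Then every edge with a selected $P$-end has a selected $D$-end. For each color, all but $o(n_0)$ of these edges form a strictly increasing partial map.*

**Proof.** Let $\alpha_j$ satisfy game $j$, and set $a_j[t]=\alpha_j(y_j[t])$ for all $j$ and $t$. The first assertion follows from Step 4.

List the coordinates in their order of creation, treating each fiber and each $y_i$ as one block. On selected vertices, color $j$ acts on each block by a map that depends only on the earlier blocks. This map is the identity, a shear of one entry of $y_j$, or a permutation from an $o(1)$-monotone lift. Removing the exceptional points of these permutations removes $o(n_0)$ edges. Two remaining $P$-ends that first differ in some block have images that first differ in the same block, and in the same direction. □

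In the unsatisfiable case, the colors below $j$ have too small a degree to let a rich pattern control $t_j$ or $\sigma_j$. Many edges of color $j$ inside such a pattern would then give good labelings for game $j$.

**Proposition 4.2.** *Fix $S$, $L$ and $\eta>0$, and let $\varphi$ be unsatisfiable. With probability $1-o(1)$, the following holds for every pattern $U$ in $G$ with maximum degree at most $S$ and $|U|\le Ln_0$. There are at most $\eta|\Pi|$ bundles outside which $U$ has at most*
$$(2+2/h)|U|+\eta n_0$$
*edges.*

**Proof.** Assume that all $2s+1$ lifts have the properties of Proposition 3.2. All $o(\cdot)$ terms below are uniform in $U$.

*Step 1: overloaded classes.* Put $L_1=4sL/\eta$. The class of vertices with given $(\xi,y)$ is *overloaded* if it contains more than $L_1n_0/|Y|$ vertices of $U$. The class with given $(\xi,y,t_j)$ is overloaded if it contains more than $L_1n_0/(k|Y|)$. On each side, at most a fraction $L/L_1$ of the classes of each kind are overloaded.

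The edges of a bundle of color $j$ have the same $(y,t_j)$ at their $P$-ends, and the same $(y',t_j)$ at their $D$-ends. When the other coordinates of the position are fixed, the map $y\mapsto y'$ is injective. Thus at most $4(L/L_1)|\Pi|$ bundles of color $j$ meet an overloaded class $(\xi,y)$ or $(\xi,y,t_j)$. Over all colors, this gives at most $\eta|\Pi|$ bundles. Delete their edges from $U$.

*Step 2: entropies.* Let $U_j$ be the largest rich subgraph of $U$ that uses only colors below $j$. Then $\emptyset=U_1\subseteq U_2\subseteq\dots\subseteq U_s$. If $U_j$ is nonempty, we claim that its random vertex satisfies
$$\Delta(t_j\mid\xi,y,a)\le\frac{\log k}{\ell_*},\qquad \Delta(\sigma_j\mid\xi,y,a,t_j)\le\frac{\log N_j}{\ell_j},\qquad H(a\mid\xi,y)\le k^{0.97}. \tag{3}$$

Each component of $U_j$ is rich, and $(y_i,a_i)$ is constant on it for $i\ge j$. Forgetting later coordinates makes it a pattern in the lift that created $t_j$, and also in the lift that created $\sigma_j$. Apply Proposition 3.2 to each component. Removing conditioning can only decrease a deficiency, so the first two bounds follow.

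No vertex of $U_j$ lies in an overloaded class $(\xi,y)$. Given $(\xi,y)$, the random vertex therefore has entropy at most $\log(L_1QN)$. Proposition 3.2 for the last lift gives
$$H(a\mid\xi,y)\le\log(L_1Q)+\frac{\log N}{\lfloor k^{1/21}\rfloor}.$$
By (2), this is at most $k^{0.97}$.

*Step 3: regular vertices.* For $t\in[k]$, let $\omega_t$ be the label $a$ with the entry $a_j[t]$ omitted. Let $\hat a(\xi,y,t,\omega_t)$ be the most likely value of $a_j[t]$ given $(\xi,y,\omega_t)$. Call $t$ *wrong* if this guess differs from $a_j[t]$. The set of wrong indices is a function of $(\xi,y,a)$, and its expected size is at most
$$\sum_tH(a_j[t]\mid\xi,y,\omega_t)\le H(a\mid\xi,y)\le k^{0.97}.$$
With probability $1-o(1)$ it has at most $k^{0.98}$ elements. By (1) and (3), the pointer $t_j$ is wrong with probability $o(1)$.

Call a seed *frequent* if its conditional probability given $(\xi,y,a,t_j)$ exceeds $\gamma_j^{-1/2}/N_j$. At most $\gamma_j^{1/2}N_j$ seeds are frequent. By (1) and (3), the seed $\sigma_j$ is frequent with probability $O(\kappa^7\log\kappa/\ell_j)=o(1)$.

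A vertex of $U_j$ is *$j$-regular* if $t_j$ is not wrong and $\sigma_j$ is not frequent. Only $o(n_0)$ vertices of $U_j$ fail to be $j$-regular. Mark the $o(n_0)$ edges of color $j$ incident with them.

Every vertex of $U$ on side $D$ has at most one edge of color $j$ leading to a $j$-regular vertex. Indeed, the $D$-end determines $y$, $t_j$ and $\omega_{t_j}$ at the $P$-end. Regularity then determines the label of the $P$-end, and hence the edge of $G$.

*Step 4: color $j$ inside $U_j$.* We bound the number of edges of color $j$ with two $j$-regular ends. By Step 3, they form a matching.

Fix a value $t$ of $t_j$, and fix all entries of $y$ except $x=y_j[t]$. Consider the vertices of $U_j$ with these data, on side $\xi$, whose label is $\omega$ completed by its guess. Let $W_\xi(x,\omega)$ be the sum of their degrees in $U_j$. Set $W_\xi(x,\omega)=0$ instead if $(\xi,y,t)$ is overloaded, since no edge of color $j$ remains there. Then
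$$\sum_\omega W_\xi(x,\omega)\le W^*:=\frac{SL_1n_0}{k|Y|}.$$

Consider our edges whose $P$-ends have given $(x,\sigma,\omega)$. There are none unless $\psi_{x,\sigma}$ maps the guess at $(P,x,\omega)$ to the guess at $(D,f_\sigma(x),\omega)$. Call such a triple *valid*. Since the seed is not frequent at either end, a valid triple accounts for at most
$$\frac{\gamma_j^{-1/2}}{N_j}\,M(x,\sigma,\omega)\ \text{ edges,}\qquad M(x,\sigma,\omega)=\min\{W_P(x,\omega),\,W_D(f_\sigma(x),\omega)\}.$$

We now use correlated sampling [14]. Draw an infinite sequence of independent uniform pairs $(\omega,\theta)$ with $\theta\in[0,W^*]$. Let $\alpha(x)$ be the guess at $(P,x,\omega)$ for the first pair with $\theta<W_P(x,\omega)$. Define $\alpha'$ in the same way from $W_D$. If all weights at a point vanish, label it arbitrarily.

With probability at least $M(x,\sigma,\omega)/(2W^*)$, the points $x$ and $f_\sigma(x)$ use the same pair and its first entry is $\omega$. The soundness of game $j$ therefore gives
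$$\sum_{(x,\sigma,\omega)\text{ valid}}M(x,\sigma,\omega)\le2W^*\gamma_j|V_j|N_j.$$
Summing over the $k|Y|/|V_j|$ choices fixed above, we find at most $2SL_1\gamma_j^{1/2}n_0=o(n_0)$ edges. Mark these too. Now no unmarked edge of color $j$ has both ends in $U_j$.

*Step 5: counting.* For $j<s$, let $X_j$ be the set of vertices of $U_{j+1}$ outside $U_j$. Let $X_s$ be the set of vertices of $U$ outside $U_s$. Assign each unmarked edge to the largest $j$ for which it meets $X_j$. By Step 4, its color is at most $j$.

At most $(1+2/h)|X_j|$ edges of color below $j$ are assigned to $j$. To see this, for $X\subseteq X_j$ let $e(X)$ count the edges of these colors that meet $X$ and have both ends in $X$ or $U_j$. Suppose that $X$ is a minimal nonempty set with $e(X)\ge(1+2/h)|X|$. Each $X'\subseteq X$ meets $e(X)-e(X\setminus X')\ge(1+2/h)|X'|$ of these edges. Adding them to $U_j$ gives a larger rich subgraph, a contradiction.

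Charge an edge of color $j$ assigned to $j$ to its $P$-end if this end is in $X_j$. Otherwise its $P$-end is $j$-regular, and we charge its $D$-end, which lies in $X_j$. By Step 3, no vertex is charged twice. Hence there are at most $(2+2/h)|U|$ unmarked edges. □

## 5. An instance of the double TSP…

We now prove Theorem 2.2. Let $\Lambda$ be a large integer depending only on $s$, $S$ and $\varepsilon$. In terms of the form $O(1/\Lambda)$, the hidden constant depends only on $s$ and $S$. Build $G$ with $h=\Lambda$, and put $R=\Lambda^2$.

For each bundle and each *round* $r\in\{1,\dots,R\}$, create $N$ items. Thus $n=(1-o(1))sn_0R$. For each label $a$, the bundle has $N$ edges whose $P$-end has label $a$. Match them with these $N$ items by a uniformly random bijection, independently for all bundles, rounds and labels. Write $I(e,r)$ for the item matched with the edge $e$ in round $r$.

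The *pickup network* contains, for each vertex $u$ on side $P$, a path $u_1,\dots,u_R$ called the *road* of $u$. Its edges have length 1, and $u_ru_{r+1}$ is its *step* $r$. For each edge $e$ at $u$ and each round $r$, a *spoke* of length $1/\Lambda$ joins $u_r$ to $I(e,r)$. The *delivery network* is defined in the same way from side $D$.

The cost $c^P$ between two items is the minimum of $\Lambda$ and their distance in the pickup network. The depot is at cost $\Lambda$ from every item. We define $c^D$ likewise. The instance is metric and has quasi-polynomial size.

### 5.1. …from a satisfiable formula

Apply Proposition 4.1. Each item equals $I(e,r)$ for exactly one edge $e$ between selected vertices. Set aside the items of the $o(n_0)$ exceptional edges. Set aside further items until each color retains at most $n/s$. In total, $o(n)$ items are set aside.

The pickup circuit follows the roads of the selected $P$-vertices in increasing order, each from round 1 to round $R$. It collects the retained items through their spokes, and puts those of color $j$ on stack $j$. The reverse of the delivery circuit does the same on the selected $D$-vertices. By Proposition 4.1, both visit the items of each color in the same order.

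The items set aside are collected last and delivered first, in opposite orders. They go on any stacks with room, so the capacity $\lceil n/s\rceil$ is respected. Each circuit costs at most $n_0(R+\Lambda)+2n/\Lambda+o(n)$. Therefore
$$\mathrm{OPT}_{s,\lceil n/s\rceil}\le\big(2/s+O(1/\Lambda)\big)n. \tag{4}$$

### 5.2. …from an unsatisfiable formula

Let $\Gamma$ be the graph whose nodes are the vertices of $G$, the edges of $G$ and the items. In it, each edge $e$ of $G$ is adjacent to its two ends and to its $R$ items. An item is *clean* if its ball of radius $2\Lambda^2$ in $\Gamma$ induces a tree.

**Lemma 5.1.** *With probability $1-o(1)$, all but $o(n)$ items are clean.*

**Proof.** We may fix $G$ with girth tending to infinity. The degrees of $\Gamma$ are at most $s|A|+R+2$. Explore the ball around a given item, revealing values of the bijections only when needed. Since $\Lambda$ is constant, $|A|^{O(1)}$ values are revealed. Each is uniform among at least $N/2$ possibilities.

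As $G$ has large girth, a cycle can appear in only two ways. Either a revealed item was seen before, or a revealed edge is within distance $8\Lambda^2$ in $G$ of an edge seen before. The probability of this is at most $|A|^{O(1)}/N$, which is $o(1)$ by (2). Markov's inequality concludes the proof. □

Assume the conclusion of Lemma 5.1, and that of Proposition 4.2 with $L=\Lambda^2$ and $\eta=\Lambda^{-2}$. Consider a solution with $S$ stacks and cost $C$. We may suppose that $C\le n$. In each circuit, replace every arc of cost less than $\Lambda$ by a shortest path in the corresponding network.

A *link* is a pair of items that are consecutive in a stack. It is *short* if its lower item is clean and, in each circuit, the portion between its two items costs less than $\Lambda$. For a given stack these portions do not overlap. Hence the number of short links is at least
$$n-S-SC/\Lambda-o(n)=\big(1-O(1/\Lambda)\big)n. \tag{5}$$

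For an edge $e=uv$ of $G$ and $r<R$, the *track* $[e,r]$ joins the items $I(e,r)$ and $I(e,r+1)$. A link *may use* this track if its pickup portion passes through step $r$ of the road of $u$, and its delivery portion passes through step $r$ of the road of $v$.

**Lemma 5.2.** *One can assign distinct tracks to the short links so that each link may use its track. At most $2\Lambda N$ links are assigned tracks $[e,r]$ with a given $r$ and with $e$ in a given bundle.*

**Proof.** The pickup portion of a short link contains a simple path between its items, with fewer than $\Lambda^2$ edges. Split this path at the items it visits. Each piece leaves an item by a spoke of some edge $e$, follows the road of a vertex $u$, and ends with a spoke of some edge $e'$. In $\Gamma$, represent the piece by the walk through $e,u,e'$ if $e\ne e'$, and by the walk through $e$ alone otherwise.

This gives a non-backtracking walk of length at most $2\Lambda^2$ that contains no vertex of side $D$. The delivery portion likewise gives one that contains no vertex of side $P$. Since the lower item is clean, the two walks coincide. Hence $e=e'$ in every piece. The items of the link are thus joined by a chain of tracks that the link may use, all in the bundle of its lower item.

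Any $p$ short links form a forest on the items. Their chains connect the two ends of each of them, so together these chains contain at least $p$ tracks. Hall's theorem assigns to each link its own track from its chain. If this track is $[e,r]$, the lower item lies in the bundle of $e$, in one of fewer than $2\Lambda$ rounds around $r$. Distinct links have distinct lower items, which gives the last assertion. □

**Proof of Theorem 2.2.** For each $r<R$, define a pattern $U^r$ in $G$. Its vertices are the passages of the circuits through step $r$ of any road. A link assigned to $[e,r]$ contributes one edge, mapped to $e$, between two passages showing that the link may use this track. A passage lies in the portion of at most one link per stack, so the degrees are at most $S$. Moreover, $\sum_r|U^r|\le C$.

At most $C/(Ln_0)$ values of $r$ have $|U^r|>Ln_0$. By Lemma 5.2, each of them receives at most $2\Lambda sn_0$ links. For the other values we apply Proposition 4.2, and we bound the contribution of the exceptional bundles by Lemma 5.2. The number of short links is thus at most
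$$\frac{2\Lambda sC}{L}+\Big(2+\frac2\Lambda\Big)C+R\eta n_0+2\Lambda R\eta n_0\le2C+O(1/\Lambda)\,n.$$
With (5), this gives $C\ge(1/2-O(1/\Lambda))n$. For $\Lambda$ large enough, this bound and (4) prove the theorem. □

## 6. Concluding remarks

Unless NP has randomized quasi-polynomial algorithms, the best polynomial-time ratio for the metric double TSP with a fixed number $s$ of stacks lies between $s/4$ and $3s/2$. We do not know the right constant, and our lower bound says nothing for $s\le4$. The assumption is stronger than $\mathrm P\ne\mathrm{NP}$, because the reduction is randomized and has superpolynomial size. Our costs are general metrics, so the Euclidean instances used in the experiments of [2] may well admit better guarantees.

## Appendix

### Proof of Proposition 3.1

A *constraint graph* has variables over a finite alphabet and a binary constraint on each edge. It need not be bipartite. We use the following known results.

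- *PCP theorem* (see [15]). In polynomial time, $\varphi$ can be mapped to a constraint graph of bounded alphabet and degree, with no isolated variable. It is satisfiable if $\varphi$ is. Otherwise, every assignment violates a constant fraction of its edges.
- *Expander replacement* [15,16]. Replace each variable of a constraint graph by its occurrences, joined by equality constraints along a bounded-degree expander. This preserves satisfiability, and preserves the least fraction of violated edges up to a constant factor.
- *Assignment testers* [17,18]. In polynomial time, a Boolean circuit can be mapped to a constraint graph of bounded alphabet on its input bits and auxiliary variables. Accepted inputs extend to satisfying assignments. If an input is at relative distance at least $\delta$ from all accepted inputs, every extension violates a fraction $\Omega(\delta)$ of the edges.
- *Parallel repetition* [19]. If a projection game has value at most $1-\delta$, its $m$-fold repetition has value at most $2^{-\Omega(\delta^2m)}$.
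- *Cyclic expanders* [20]. Every group $\mathbb Z_p$ has a symmetric list $E$ of $O(\log p)$ generators whose Cayley graph has edge expansion $\Omega(|E|)$.
- *Beneš routing* (see [21]). Every partial permutation of the vertices of the $d$-dimensional hypercube can be routed along walks that together visit each vertex $O(d)$ times.

A *system of width $\kappa$* consists of a box $V$, a list of $\kappa$ shears, and constraints on labels in $\{0,1\}^\kappa$. For each listed shear $f$ and each $x$ with $f(x)\in V$, there is one constraint on the labels of $x$ and $f(x)$. It is given by a circuit of size at most $\kappa$, and may be trivial. All constraints must be simultaneously satisfiable if $\varphi$ is. Otherwise, every labeling must violate at least $|V|/\kappa$ of them. The width can always be increased by padding.

In what follows, $\kappa$ is large. All widths, dimensions and logarithms of sizes remain polylogarithmic in $|\varphi|$. Hence every construction, including the exhaustive searches, takes quasi-polynomial time.

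**Lemma A.1.** *From a system of width $\kappa$ and an integer $m$, one can construct the objects of Proposition 3.1 with these values of $\kappa$ and $m$. The maps $\psi_{x,\sigma}$ have circuits of size $m\kappa^{O(1)}$.*

**Proof.** Let the box of the system have dimension $r$. Tile $\mathbb Z^r$ with copies of it, extend the displacements of the shears $f_1,\dots,f_\kappa$ periodically, and copy the constraints inside each tile. Let $f_0$ be the identity. Let $T$ be a box with $2rm\kappa$ tiles along each side.

In the basic game, choose $x\in T$ and $c\in\{0,\dots,\kappa\}$ uniformly. The first player receives $x$ and answers with labels for $f_0(x),\dots,f_\kappa(x)$ that satisfy all constraints based at $x$. Any other answer is read as a fixed valid one. If no valid answer exists, then $\varphi$ is unsatisfiable, and we restart from a fixed unsatisfiable system in which valid answers exist. The second player receives $f_c(x)$ and must answer with entry $c$ of the first answer.

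If $\varphi$ is satisfiable, the players can always win. Otherwise, the labeling of the second player violates a constraint at a fraction at least $1/\kappa^2$ of the points $x$. The value is then at most $1-1/(\kappa^2(\kappa+1))$. The $m$-fold repetition thus has value at most $2^{-m/\kappa^7}$. Its questions are related by $(\kappa+1)^m$ shears of $T^m$, each of which sends at most a fraction $1/\kappa$ of this box outside it.

It remains to let both players use the same labeling. Set $V=[\kappa+1]\times(T^m)^\kappa$. A label consists of $\kappa$ entries, each long enough for an answer of the first player. At a point $(i;x^0,\dots,x^{\kappa-1})$, the shear $f_\sigma$ increases $i$ by one and, if $i<\kappa$, applies the corresponding shear of $T^m$ to $x^i$. The map $\psi$ replaces entry $i$ by the required answer of the second player, padded with zeros.

In the satisfiable case, use the answers of the second player in the entries below $i$, and those of the first player in the others. In the unsatisfiable case, fix $i$ and all $x^{i'}$ with $i'\ne i$. Entry $i$ of two labelings then defines strategies for the repeated game, which gives the soundness bound. □

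**Lemma A.2.** *Let $w=2^d$, and let $(f_u)_{u\in[w]}$ be shears of a box $V$. Consider a constraint graph of bounded alphabet and degree whose variables are placed on $[w]\times V$, with $O(1)$ variables per point. Suppose that each edge either preserves the $V$-coordinate or joins points $(u,x)$ and $(u,f_u(x))$. Suppose also that the graph is satisfiable if $\varphi$ is, and that otherwise $\Omega(w|V|)$ edges are always violated. Then one can construct a system of width $d^{O(1)}$ on $[w]\times V$.*

**Proof.** For each $x$, split the edges inside $[w]\times\{x\}$ into $O(1)$ partial permutations, and route them in the hypercube on $[w]$. At each visit of a walk, place a copy of its first variable. Require consecutive copies to be equal, and impose the original constraint at the end of the walk.

The label of a point lists its $O(d)$ variables. Every constraint now lies along one of $d+2$ shears: the identity, the maps $(u,x)\mapsto(u+2^i,x)$, and $(u,x)\mapsto(u,f_u(x))$. Merge the $O(d)$ constraints that share a point and a shear. Each violated original edge forces a violation on its own walk. Thus $\Omega(w|V|/d)$ merged constraints are violated in the unsatisfiable case. □

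**Lemma A.3.** *A system of width $\kappa$ can be transformed into one of width $(\log\kappa)^{O(1)}$.*

**Proof.** Apply Lemma A.1 with $m=2\kappa^7$. We get a box $V$ and $p=(\kappa+1)^m$ shears. If $\varphi$ is unsatisfiable, every labeling violates at least $p|V|/2$ constraints.

First we reduce the number of shears. Take expanding generators $E$ of $\mathbb Z_p$, and let $V'=[p]\times V$. Put the original constraints along the shear $(\sigma,x)\mapsto(\sigma,f_\sigma(x))$, listed $|E|$ times. For $e\in E$, put equality constraints along the two shears that add $e$ and $e-p$ to $\sigma$.

For each $x$, consider the most common label on $[p]\times\{x\}$. If at least $1/8$ of the points disagree with these labels, expansion yields $\Omega(|E||V'|)$ violated equalities. Otherwise, in the unsatisfiable case, at least $|V'|/4$ original constraints remain violated, each listed $|E|$ times. We now have $3|E|=\kappa^{O(1)}$ shears, and $\Omega(|E||V'|)$ violations when $\varphi$ is unsatisfiable.

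Next we reduce the alphabet, as in [15]. Encode the labels by an efficient binary code of constant rate and relative distance. Replace each constraint by an assignment tester for the circuit that accepts encodings of satisfying pairs. By repeating edges, give all testers the same number $w_0=\kappa^{O(1)}$ of edges. Decode any assignment to nearest codewords. The input of a violated constraint is then at constant relative distance from all accepted inputs, so a constant fraction of its tester is violated. Finally, apply expander replacement.

Index the pairs (listed shear, edge number) by $u\in[w]$, where $w<6|E|w_0$ is a power of two. Let $f_u$ be the shear of the pair $u$, or the identity if $u$ is unused. Consider edge $u$ of the tester based at $x\in V'$. Place an end of this edge at $(u,f_u(x))$ if it is a code bit of $f_u(x)$, and at $(u,x)$ otherwise. Each point receives at most four ends, and all occurrences of a variable have the same $V'$-coordinate. Lemma A.2 applies with $d=O(\log\kappa)$. □

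To prove Proposition 3.1, apply Lemma A.2 to the graph given by the PCP theorem, with $V$ a single point. This gives width $(\log|\varphi|)^{O(1)}$. Apply Lemma A.3 twice, and then Lemma A.1. □

### Proof of Proposition 3.2

*Large girth.* Put $g=\lceil10h(\ell^3+\log\log|G|)\rceil$, and take a prime $p_0$ between $2^{2\ell g}$ and $2^{2\ell g+1}$. By König's theorem, the edges of $G$ split into at most $2^\ell$ matchings. For each matching $c$ and each $1\le i\le g$, choose $\beta_{c,i}\in\mathbb Z_{p_0}$ uniformly and independently.

Let $W_0$ be the lift with fiber $[2g\ell p_0]^g$ in which the edges of matching $c$ act, simultaneously for all $i$, by
$$w_i\mapsto w_i+(\beta_{c,i}w_{i-1}\bmod p_0)\pmod{2g\ell p_0},\qquad\text{with } w_0=1.$$
This permutation is increasing on the points where no coordinate wraps around. These form a fraction at least $1-1/(2\ell)$. The fiber size $N'$ satisfies $\log N'=O(g^2\ell)$, as required.

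We bound the girth using the expansion of Magnus [22]. Modulo $p_0$, matching $c$ acts on $(1,w_1,\dots,w_g)$ by $1+X_c$, where $X_c$ has the entries $\beta_{c,i}$ just below the diagonal. A cycle of length $r\le g$ gives a product
$$(1+X_{c_r})^{-1}\cdots(1+X_{c_2})^{-1}(1+X_{c_1})$$
that fixes such a vector, with consecutive indices distinct.

Expand this product in noncommuting variables over $\mathbb Z_{p_0}$. The coefficient of $X_{c_r}\cdots X_{c_1}$ is $\pm1$, so there is a least positive degree $i\le r$ with a nonzero homogeneous part. The product changes $w_i$ by a nonzero polynomial of degree $i$ in the $\beta$'s, which does not depend on $w$. This polynomial vanishes with probability at most $g/p_0$. There are at most $2^{\ell g+1}$ products. Hence $W_0$ has girth greater than $g$, except with probability at most $2^{-\ell-1}$. Assume from now on that it does.

*The main coordinate.* Put
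$$p=2^{\ell^3},\qquad B=2^{2\ell}p,\qquad b=2^{-10h\ell}p,\qquad \delta=\ell^{-2},\qquad m=\lceil\lambda/\log B\rceil,\qquad N=B^m .$$
Then $\ell^{17}\le m\le2^\ell$. For $i=1,\dots,m$, let $W_i$ be the lift of $W_{i-1}$ with fiber $[B]$ in which each edge $e$ acts by $z_i\mapsto z_i+c_e\pmod B$. The *shifts* $c_e$ are independent and uniform in $[p]$.

The required lift is $W_m$, with $z=(z_1,\dots,z_m)$. Some $z_i$ wraps around on a fraction at most $m2^{-2\ell}$ of the points, so this lift of $G$ is $(1/\ell)$-monotone.

For a distribution $\nu$ on $\mathbb Z_B$, let $\operatorname{conc}(\nu)$ be the mass of its $b$ heaviest points. This quantity is invariant under shifts and is 1-Lipschitz for the total variation distance $d_{TV}$. Every other point has mass at most $1/b$, so
$$H(\nu)\ge(1-\operatorname{conc}(\nu))\log b. \tag{6}$$
Given distributions $\nu_u$ at vertices of $W_{i-1}$, the *error* of an edge $e=uv$ is $d_{TV}(\nu_u+c_e,\nu_v)$.

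**Claim A.4.** *Except with probability at most $2^{-\ell-1}$, the following holds for all $i$ and all choices of distributions. Let $F$ be a nonempty subgraph of $W_{i-1}$ in which every vertex has $\operatorname{conc}(\nu_u)\ge\delta$ and every edge has error at most $\ell^{-6}$. Then $F$ has fewer than $(1+1/h)|F|$ edges.*

**Proof.** Fix $i$ and condition on $W_{i-1}$. Take a counterexample $F$ with the fewest vertices, and let $M$ be its number of edges. By minimality, $F$ is connected, has minimum degree at least two, and has no path of $h$ vertices of degree two. Thus a ball of radius $r\le g/2$ in $F$ has at least $2^{\lfloor r/h\rfloor}$ vertices. In particular $M\ge|F|\ge\log|W_m|$, and balls of radius $t=3h\ell^3$ have at least $B^2$ vertices.

For every graph $F$ with these structural properties, fix a maximal set of *roots* at pairwise distance greater than $2t$. There are at most $|F|/B^2$ roots. Fix also a spanning forest of depth at most $2t$ growing from them.

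Round the distribution of each root to multiples of $1/B^2$, with error at most $1/B$. Each root has at most $2^{B^2}$ possible roundings, so there are at most $2^M$ in total. Transport them along the forest using its shifts, and call the resulting distributions $\tilde\nu_u$. In a counterexample,
$$d_{TV}(\tilde\nu_u,\nu_u)\le2t\ell^{-6}+1/B\le\delta/10 .$$
Hence, for every edge $e=uv$ of $F$ outside the forest, $\tilde\nu_u+c_e$ gives mass at least $\delta/2$ to the $b$ heaviest points of $\tilde\nu_v$.

Now fix $F$, the roundings and the shifts of the forest. They determine all $\tilde\nu_u$. For an edge outside the forest, the mass above has expectation at most $b/p$. It reaches $\delta/2$ with probability at most $2b/(\delta p)\le2^{-8h\ell}$. These events are independent, and there are at least $M-|F|\ge M/(2h)$ such edges.

A connected subgraph with $M$ edges is traced by a walk of length $2M$, so there are at most $|W_m|2^{2\ell M}$ choices of $F$. A counterexample with $M$ edges therefore exists with probability at most
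$$|W_m|\,2^{2\ell M}\,2^M\,2^{-4\ell M}\le2^{(2-2\ell)M}.$$
Summing over $M\ge B^2$ and over $i$ proves the claim. □

*Rich patterns.* Assume the conclusion of Claim A.4, and let $U$ be a nonempty rich pattern in $W_m$. Choose a uniform edge of $U$ and a uniform end of it. Let $e_i$ and $u_i$ be their images in $W_i$. Put
$$J_i=H(z_i\mid u_{i-1})-H(z_i\mid u_{i-1},e_0).$$
By the chain rule, $\sum_iJ_i\le H(e_0\mid u_0)\le\ell$. So the average of $\sqrt{J_i}$ over $i$ is at most $\sqrt{\ell/m}\le\ell^{-8}$.

Fix $i$. Let $\nu_u$ be the law of $z_i$ given $u_{i-1}=u$, and let $\nu_{u,e}$ be its law given also $e_{i-1}=e$. Given $u_{i-1}$, the edges $e_0$ and $e_{i-1}$ determine each other. By Pinsker's inequality, the mean of $d_{TV}(\nu_{u,e},\nu_u)$ is at most $\sqrt{J_i}$. For $e=uv$ we have $\nu_{v,e}=\nu_{u,e}+c_e$. Hence the mean error of the image of an edge of $U$ is at most $2\sqrt{J_i}$.

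Choose $\theta$ uniformly in $[\delta,2\delta]$. Let $X$ be the set of vertices of $U$ whose image $u$ in $W_{i-1}$ has $\operatorname{conc}(\nu_u)\ge\theta$. An edge leaves $X$ with probability at most its error divided by $\delta$. Let $K$ be the number of edges that leave $X$ or have error above $\ell^{-6}$. For some $\theta$, they form a fraction at most $4\ell^6\sqrt{J_i}$ of the edges of $U$. Fix this $\theta$.

Consider the images of the other edges inside $X$. By Claim A.4 and Hall's theorem, each image can be divided fractionally between its two ends so that no vertex receives more than $1+1/h$. This division pulls back to $U$, because $U$ is a pattern. So $X$ meets at most $(1+1/h)|X|+K$ edges. Since $U$ is rich, it follows that $|X|\le hK$, and that $X$ meets at most $(h+2)K$ edges.

The random vertex therefore lies in $X$ with probability at most $4(h+2)\ell^6\sqrt{J_i}$. Outside $X$, the concentration is below $2\delta$. By (6),
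$$H(z_i\mid u_{i-1})\ge\big(1-2\delta-4(h+2)\ell^6\sqrt{J_i}\big)\log b .$$
Sum over $i$ and use $\log b=(1-O(\ell^{-2}))\log B$. We obtain $H(z\mid u_0)\ge(1-O(\ell^{-2}))\log N$. As $u_0=(v,w)$, this proves the proposition for large $\ell$. □

## References

[1] H.L. Petersen, O.B.G. Madsen, The double travelling salesman problem with multiple stacks: formulation and heuristic solution approaches, European J. Oper. Res. 198 (2009) 139–147.

[2] M. Barbato, R. Grappe, M. Lacroix, R. Wolfler Calvo, Polyhedral results and a branch-and-cut algorithm for the double traveling salesman problem with multiple stacks, Discrete Optim. 21 (2016) 25–41.

[3] S. Toulouse, Approximability of the multiple stack TSP, arXiv:1009.5030, 2010.

[4] L. Alfandari, S. Toulouse, Approximation of the double traveling salesman problem with multiple stacks, Theoret. Comput. Sci. 877 (2021) 74–89.

[5] J. Bourgain, A. Yehudayoff, Monotone expansion, arXiv:1108.2555, 2011.

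[6] V. Dujmović, A. Sidiropoulos, D.R. Wood, Layouts of expander graphs, arXiv:1501.05020, 2015.

[7] M. Mastrolilli, O. Svensson, Hardness of approximating flow and job shop scheduling problems, J. ACM 58 (2011).

[8] M. Andrews, L. Zhang, Logarithmic hardness of the undirected edge-disjoint paths problem, J. ACM 53 (2006).

[9] A. Polishchuk, D.A. Spielman, Nearly-linear size holographic proofs, in: Proc. STOC, 1994.

[10] I. Dinur, O. Meir, Derandomized parallel repetition via structured PCPs, Comput. Complexity 20 (2011).

[11] Z. Dvir, A. Wigderson, Monotone expanders: constructions and applications, Theory Comput. 6 (2010).

[12] Y. Bilu, N. Linial, Lifts, discrepancy and nearly optimal spectral gap, Combinatorica 26 (2006).

[13] Measure hyperfiniteness and lossless expansion, preprint, arXiv:2612.23305, 2026.

[14] T. Holenstein, Parallel repetition: simplification and the no-signaling case, Theory Comput. 5 (2009).

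[15] I. Dinur, The PCP theorem by gap amplification, J. ACM 54 (2007).

[16] C.H. Papadimitriou, M. Yannakakis, Optimization, approximation, and complexity classes, J. Comput. System Sci. 43 (1991).

[17] I. Dinur, O. Reingold, Assignment testers: towards a combinatorial proof of the PCP theorem, SIAM J. Comput. 36 (2006).

[18] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan, Robust PCPs of proximity, shorter PCPs, and applications to coding, SIAM J. Comput. 36 (2006).

[19] A. Rao, Parallel repetition in projection games and a concentration bound, SIAM J. Comput. 40 (2011).

[20] N. Alon, Y. Roichman, Random Cayley graphs and expanders, Random Structures Algorithms 5 (1994).

[21] F.T. Leighton, Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes, Morgan Kaufmann, 1992.

[22] W. Magnus, Beziehungen zwischen Gruppen und Idealen in einem speziellen Ring, Math. Ann. 111 (1935).
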